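# Root-n Estimation of Smooth Conditional Moment Models with an Endogenous, Nonclassically Mismeasured Regressor under a Location-Shift Exclusion Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study conditional moment restrictions with unknown functions when a scalar, bounded regressor is endogenous and is observed through one conditionally unbiased, nondifferential measurement of unknown distribution. Song's (2011) root-n theorem assumes that outcome and instrument are independent given the true regressor. With a complete instrument, this rules out endogeneity. We require that independence only for one outcome, and only up to an unknown location shift depending on the instrument. We also assume infinite smoothness with known bounds, overlap, sub-Gaussian outcomes, outcome relevance, and range conditions on the measurement and the instrument. Smooth moments of the latent distribution are then differentiable functionals of the observed distribution. Under a regularity condition on the error-free model, which we verify for partially linear models and shape-invariant Engel curves with a binary covariate, we obtain a root-n asymptotically normal estimator of the finite dimensional parameter and a consistent covariance estimator. In these two models the unknown function is estimated uniformly at rate $n^{-1/2+\eta}$ for every $\eta>0$.

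**Key Words:** Conditional moment restrictions, endogeneity, nonclassical measurement error, instrumental variable, method of sieves

## 1 Introduction

This paper concerns inference on $\alpha_0=(\theta_0,h_0)$ in the model

$$E[\rho(Z,\theta_0,h_0(\cdot))\mid X]=0,\qquad Z=(Y_1,Y_2,X),\quad X=(X_1,X_2). \tag{1}$$

Here $\rho$ is a known vector of residuals, $\theta_0$ is finite dimensional, and $h_0$ collects unknown functions. The vector $Y_1$ contains outcomes, $Y_2$ is an endogenous regressor, $X_1$ contains covariates, and $X_2$ contains the instrument. Newey and Powell (2003) and Ai and Chen (2003) developed the theory for observed $Z$. We observe only $O=(Y_1,Y_2^*,X)$, where the error in the measurement $Y_2^*$ has an unknown distribution that may depend on $Y_2$.

The closest work is Song (2011), published in revised form as Song (2015). Our references are to the 2011 version. Building on Hu and Schennach (2008), its Theorem 5.1 states root-n asymptotic normality with one measurement and one instrument. However, its Assumption 3.2(i) makes $Y_1$ independent of $X_2$ given $(Y_2,X_1)$. For a residual that excludes $X_2$, equation (1) then reads $E[E[\rho\mid Y_2,X_1]\mid X]=0$. If the instrument is complete, it follows that $E[\rho\mid Y_2,X]=0$, so the true regressor is exogenous.

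The assumption cannot simply be dropped. Take $\rho=Y_1-h(Y_2)$ and suppose that $E[g(Y_2^*)\mid Y_2,X]=h_0(Y_2)$ for some $g$. The data then also fit an instrumental regression with no measurement error and structural function $g$.

We replace the assumption by

$$Y_{11}-d(X)\ \perp\ X_2\ \mid\ (Y_2,X_1)\qquad\text{for an unknown function } d, \tag{2}$$

where $Y_{11}$ is the first outcome. For example, let $Y_{11}=h_0(Y_2)+U$ with

$$U=\pi(Y_2)-E[\pi(Y_2)\mid X]+\epsilon,\qquad \epsilon\perp X\mid Y_2,\qquad E[\epsilon\mid Y_2]=0. \tag{3}$$

A linear $\pi$ gives the usual control function, as in Blundell, Duncan and Pendakur (1998). The additive form is also akin to the homogeneous selection bias condition of Tchetgen Tchetgen and Vansteelandt (2013). We leave $\pi$ unknown, and the endogeneity bias $E[U\mid Y_2]$ can then be any smooth function with mean zero.

Our main result, Theorem 5.1, gives root-n asymptotic normality under (2). The shift, the first stage, the outcome distribution and the measurement error distribution are all nonparametric. The central step shows that the unknown shift can be removed without a separate rank condition. We also make no assumption on preliminary convergence rates or on the eigenvalues of a sieve information matrix.

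These gains have a price, and the two theorems are not nested. We take $Y_2$ scalar and bounded, $X_1$ discrete, and $Y_2^*$ bounded, nondifferential and centered in mean. We assume infinite smoothness with known bounds, overlap, sub-Gaussian outcomes, and that the distribution of the shifted outcome varies with $Y_2$. We strengthen injectivity to range conditions, which exclude normal measurement errors and first stages. The error-free model must satisfy a regularity condition. We do not claim efficiency.

Other approaches use different information. Schennach (2007) obtains root-n estimates of parametric regressions with an additive, independent first-stage error. Song, Schennach and White (2015) treat endogeneity with repeated measurements. Adusumilli and Otsu (2018) treat classical errors by deconvolution, and Hahn and Ridder (2017) parametrize the error distribution. Hu, Schennach and Shiu (2022) identify a monotone regression with an independent disturbance. Evdokimov and Zeleneev (2026) obtain root-n inference for finite dimensional moment models when the error variance shrinks with the sample size. Egami and Shin (2026) and Guo, Ghassami, Shpitser and Ogburn (2026) derive influence functions under exact conditional independence, with constructions for latent variables of finite support. We know of no earlier root-n result for (1) under (2) with a continuous latent regressor.

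Section 2 defines the estimators, and Section 3 treats identification. Sections 4 and 5 give convergence rates and asymptotic normality. Section 6 verifies all the conditions in a class of Engel curve models, and Section 7 concludes. Proofs are in the Mathematical Appendix.

## 2 Two-Stage Estimation

Let $O_1,\dots,O_n$ be i.i.d., with empirical distribution $P_n$. The regressor $Y_2$ ranges over $[0,1]$, the measurement $Y_2^*$ lies in a known compact interval, and $X_1$ takes finitely many values. The support of $X_2$ is a known finite union of compact boxes with nonempty, disjoint interiors, which we treat as separate pieces. The variable $X_2$ may be scalar, and it may also include continuous covariates. The parameter space is $\mathcal A\subset\Theta\times\mathcal H$, with $\Theta$ bounded.

For a function of some of these variables, let

$$\|g\|_k=\max_{|j|\le k}\ \sup\ e^{-|y_1|}\,|\partial^jg|.$$

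Derivatives are taken on each piece, and the weight is omitted if $y_1$ is not an argument. We call $g$ *smooth* if all these norms are finite. A linear map $A$ is *continuous* if each $\|Ag\|_k$ is bounded by a multiple of some $\|g\|_l$.

Fix positive integers $C_0\le C_1\le\cdots$, growing at any speed. A function is *admissible* if $\|g\|_k\le C_k$ for all $k$. A linear map is admissible if $\|Ag\|_k\le C_k\|g\|_{C_k}$ for all $k$.

A *structure* $S$ consists of a distribution of $(Y_1,Y_2,Y_2^*,X)$ and a parameter $\alpha(S)=(\theta(S),h(S))\in\mathcal A$ satisfying (1). Write $E_S$ for its expectation, $P_S$ for its distribution of $O$, and $P\psi=\int\psi\,dP$. The model $\mathcal M$ is the set of structures satisfying Assumptions 3.1–3.3 below. The subscript $0$ denotes the true structure $S_0\in\mathcal M$.

Let $H^k$ be the $L^2$ Sobolev space of order $k$, and let $\bar k$ be the number of continuous coordinates of $O$. Define a Hilbert space $\mathbb H$ and its dual norm by

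$$\|\psi\|_{\mathbb H}=\big\|e^{-2\sqrt{1+|y_1|^2}}\,\psi\big\|_{H^{\bar k}},\qquad \|P-P'\|_*=\sup_{\|\psi\|_{\mathbb H}\le1}|(P-P')\psi|.$$

Direct integration and the Sobolev embedding give

$$\|\psi\|_{\mathbb H}\le C\|\psi\|_{\bar k},\qquad |\psi(o)|\le Ce^{2|y_1|}\|\psi\|_{\mathbb H}. \tag{4}$$

The sieve $\mathcal M_n$ is a finite subset of $\mathcal M$ that approximates every $S\in\mathcal M$ within $1/n$ in the distance $|\theta(S)-\theta(S')|+\|P_S-P_{S'}\|_*$. Such a set exists by Lemma A.7.

The first stage is the minimum distance estimator

$$\hat S_n\in\arg\min_{S\in\mathcal M_n}\|P_S-P_n\|_*,\qquad \hat\alpha_n=\alpha(\hat S_n).$$

The second stage re-estimates $\theta_0$, one coordinate at a time. Put $\lambda_n=n^{-1/2}\log n$ and $\omega(u)=u/\log^2(e+1/u)$, with $\omega(0)=0$. Minimize $\|\psi\|_{\mathbb H}^2+K^2$ over $(\vartheta,\psi,K)\in\mathbb R\times\mathbb H\times[0,\infty)$ subject to

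$$|\theta(S)-\vartheta-(P_S-P_n)\psi|\le K\,\omega\big(\|P_S-P_n\|_*+\lambda_n\big)\qquad\text{for all }S\in\mathcal M_n. \tag{5}$$

The feasible pairs $(\psi,K)$ form a nonempty closed convex set, so the solution $(\hat\psi_n,\hat K_n)$ is unique. Our estimator $\tilde\theta_n$ is the midpoint of the corresponding interval of feasible $\vartheta$.

The first stage is a minimum kernel discrepancy estimator (Briol, Barp, Duncan and Girolami, 2019). The second is in the spirit of Donoho's (1994) affine estimators and the regression adjustment of Beaumont, Zhang and Balding (2002). It is a finite quadratic program, because $\hat\psi_n$ lies in the span of the Riesz representers of the $P_S-P_n$. The sieve can be very large, and we make no claim about computational cost.

## 3 Identification of Distributions

The following conditions apply separately at each value of $X_1$, which we suppress. Each value has probability at least $1/C_0$.

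**Assumption 3.1** (i) $Y_2^*\perp(Y_1,X)\mid Y_2$ and $E[Y_2^*\mid Y_2]=Y_2$. (ii) For some admissible $d$, the variable $V=Y_{11}-d(X)$ is independent of $X$ given $Y_2$.

**Assumption 3.2** (i) The density of $(Y_2,X)$ lies between $1/C_0$ and $C_0$, and $E[\exp(|Y_1|^2/C_0)\mid Y_2,X]\le C_0$. (ii) The density of $Y_2$, the functions $\rho(\cdot,\alpha)$ for $\alpha\in\mathcal A$, and the map $G\mapsto E[G(O)\mid Y_2=\cdot\,]$ are admissible.

**Assumption 3.3** There is an admissible linear map $B$ with $E[(Bu)(X)\mid Y_2]=u(Y_2)$ for all smooth $u$.

The next assumption concerns only the true structure. Define

$$\mu_k(t)=E_0[V_0^k\mid Y_2=t],\qquad Lu=E_0[u(Y_2)\mid X=\cdot\,],\qquad L^*q=E_0[q(X)\mid Y_2=\cdot\,].$$

**Assumption 3.4** (i) There is a continuous linear map $R$ with $E_0[(Ru)(Y_2^*)\mid Y_2]=u(Y_2)$ for all smooth $u$. (ii) For some $p$, the curve $\mu=(\mu_1,\dots,\mu_p)$ is one-to-one on $[0,1]$ and $\mu'$ never vanishes. (iii) $L$ and $L^*$ are bounded from $H^k$ to $H^{k+1}$ for each $k\ge0$, and $G\mapsto E_0[G(Z)\mid X=\cdot\,]$ is continuous on smooth functions.

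Song's Assumption 3.2, together with mean centering, implies our Assumption 3.1 with $d=0$. Assumption 3.4(ii) is a smooth version of the condition that the outcome distinguishes values of $Y_2$. It holds if the conditional mean or variance of $V_0$ has a nonvanishing derivative.

Assumptions 3.3 and 3.4(i) are the range conditions. The function $Ru$ is a corrected score in the sense of Nakamura (1990), and $Bu$ is a bridge function in the sense of Miao, Geng and Tchetgen Tchetgen (2018). Severini and Tripathi (2012) explain the role of range conditions in root-n estimation. The estimators do not require knowledge of $d$, $B$, $R$ or $p$.

**Theorem 3.1** *Under Assumptions 3.1–3.4 there is a continuous linear map $G\mapsto\psi_G$, from smooth functions of $Z$ to smooth functions of $O$, with the following property. For each $\gamma\in(1,2)$ there are $C$ and $l$ such that, for all $S\in\mathcal M$ and all smooth $G$,*

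$$\big|E_SG(Z)-E_0G(Z)-(P_S-P_0)\psi_G\big|\le C\|G\|_l\,\|P_S-P_0\|_*^{\gamma}.$$

*In particular, $P_0$ identifies the distribution of $(Y_1,Y_2,X)$ within $\mathcal M$.*

Equation (A.6) gives $\psi_G$ as a sum of three terms. The first corrects $G$ for measurement error, the second accounts for the unknown error distribution, and the third accounts for the unknown shift.

Identity (A.2) in the proof is a weak form, with an added shift term, of the operator equation behind Hu and Schennach (2008). We do not use their spectral uniqueness theorem.

## 4 Consistency and Convergence Rates

Let $m(x,\alpha)=E_0[\rho(Z,\alpha)\mid X=x]$, and let $\|m_\alpha\|$ be its $L^2(P_0)$ norm.

**Theorem 4.1** *Under Assumptions 3.1–3.4, the following hold for every $k$ and every $\eta>0$.*

*(i) $E_{\hat S_n}G-E_0G=O_p(n^{-1/2})$ for each smooth $G(Z)$.*

*(ii) $\|m(\cdot,\hat\alpha_n)\|_k=O_p(n^{-1/2+\eta})$.*

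*(iii) If $\rho=Y_1-g(Y_2,X_1,\alpha)$, then $\|g(\cdot,\hat\alpha_n)-g(\cdot,\alpha_0)\|_k=O_p(n^{-1/2+\eta})$.*

Song's Theorem 4.2 states the rate $o_p(n^{-1/4})$ in a metric locally equivalent to $\|m_\alpha\|$. Under our stronger smoothness conditions, part (iii) gives a nearly parametric uniform rate for the structural function and its derivatives.

## 5 Asymptotic Normality

### 5.1 The Limit Distribution

We need $\theta_0$ to be a regular parameter of the model in which $Y_2$ is observed.

**Assumption 5.1** There are a smooth matrix function $q_0(X)$ and constants $C,c>0$ such that, for all $\alpha\in\mathcal A$,

(i) $\|\rho(\cdot,\alpha)-\rho(\cdot,\alpha_0)\|_0\le C\|m_\alpha\|^c$;

(ii) $\big|\theta-\theta_0-E_0[q_0(X)m(X,\alpha)]\big|\le C\|m_\alpha\|^{1+c}$.

This assumption does not involve $Y_2^*$. The function $q_0$ plays the role of the instrument in Ai and Chen (2003) that is orthogonal to changes in $h$.

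**Theorem 5.1** *Suppose that Assumptions 3.1–3.4 and 5.1 hold.*

*(i) There is a nonrandom vector $\psi_*$, with coordinates in $\mathbb H$, such that*

$$\sqrt n(\tilde\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\{\psi_*(O_i)-P_0\psi_*\}+o_p(1)\ \xrightarrow{d}\ N(0,\Omega),\qquad \Omega=\operatorname{Var}_0\psi_*(O).$$

*(ii) If instead the data are drawn from $S_n\in\mathcal M$ with $\|P_{S_n}-P_0\|_*=O(n^{-1/2})$, then $\sqrt n(\tilde\theta_n-\theta(S_n))\xrightarrow{d}N(0,\Omega)$.*

Even when $d=0$, the theorem avoids a restrictive condition. Song's Assumption 5.10 bounds the eigenvalues of the sieve information matrix away from zero. The score for $f_{Y_2|X}$ in the direction $\cos(j\pi y_2)$ is

$$E\big[\cos(j\pi Y_2)/f_{Y_2|X}(Y_2\mid X)\ \big|\ O\big].$$

Suppose that a joint density exists and $f_{Y_2|X}$ is bounded below. This score is then bounded, and it tends to zero by the Riemann–Lebesgue lemma. The eigenvalue condition therefore fails for a cosine sieve in such designs.

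### 5.2 Consistent Covariance Estimator

Stack the solutions of (5) for the coordinates of $\theta$. Let $\hat\Omega_n$ be the sample covariance matrix of $\hat\psi_n(O_1),\dots,\hat\psi_n(O_n)$.

**Theorem 5.2** *Under Assumptions 3.1–3.4 and 5.1, $\hat\Omega_n\xrightarrow{p}\Omega$.*

Wald inference is therefore asymptotically valid whenever $\Omega$ is nonsingular.

## 6 Instrumental Variables Engel Curves

Consider the shape-invariant system of Blundell, Chen and Kristensen (2007), with two household types:

$$\rho=Y_1-h(Y_2-\theta_1X_1)-\theta_2X_1,\qquad X_1\in\{0,1\},\quad|\theta_1|\le1/4. \tag{6}$$

Fixing $\theta_1=0$ gives the partially linear model.

**Proposition 6.1** *Under Assumptions 3.1–3.4, Assumption 5.1 holds in the partially linear model. It holds in (6) if some coordinate of $h_0''$ has no zero on $[0,1]$.*

We next give a nonparametric family that satisfies Assumptions 3.1–3.4. Let $g$ be the regression function in (6). The other functions below are smooth and may differ across household types.

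- Given $X_1$, the pair $(Y_2,X_2)$ has density proportional to $\varphi_1(t)\varphi_2(x)\{1+(x-t)_+^j\}$ on $[0,1]\times[0,2]$. Here $\varphi_1,\varphi_2>0$, $j\ge1$ is an integer, and the boxes are $[0,1]$ and $[1,2]$.
- The measurement is $Y_2^*=Y_2+\sigma(Y_2)\nu$, where $\sigma>0$, $|\sigma'|<1$, and $\nu$ is uniform on $[-1,1]$.
- The outcome is $Y_1=g(Y_2,X_1,\alpha_0)+U$, with $U=\pi(Y_2)-E[\pi(Y_2)\mid X]+\varsigma(Y_2)\xi$. Here $\varsigma,\varsigma'>0$ and $\xi$ is a standard normal vector.

The variables $\nu$, $\xi$ and $(Y_2,X)$ are independent. None of these functional forms is known to the econometrician.

**Proposition 6.2** *Suppose that the functions $\rho(\cdot,\alpha)$, $\alpha\in\mathcal A$, are bounded in each norm $\|\cdot\|_k$. Each design above satisfies Assumptions 3.1–3.4 for a sufficiently large sequence $(C_k)$. Within each household type, every smooth function of $Y_2$ with mean zero equals $E[U\mid Y_2]$ for some smooth $\pi$.*

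## 7 Summary and Concluding Remarks

Under the stated smoothness, overlap, tail, relevance, range and regularity conditions, one instrument supports root-n inference in (1) when the regressor is both endogenous and nonclassically mismeasured. One outcome must be conditionally independent of the instrument up to an unknown shift. We have not treated efficiency, minimal smoothness, median or mode centering, or several mismeasured regressors.

## A Mathematical Appendix

Write $T=Y_2$ and $W=Y_2^*$. Let $S\in\mathcal M$ be arbitrary, and let $E,P,d,V,B$ refer to $S$. Through the proof of Theorem 3.1 we fix a value of $X_1$ and take all integrals over that cell. The theorem follows by summing over cells.

After adding a bounded constant to $d$, we may assume that $\Delta=d-d_0$ satisfies $E_0\Delta(X)=0$. Note that $V=V_0-\Delta(X)$. Put

$$\varepsilon=\|P-P_0\|_*,\qquad\delta=\varepsilon+\|\Delta\|_{L^2},\qquad\tilde\mu_k(t)=E[V^k\mid T=t].$$

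Both $\varepsilon$ and $\delta$ are bounded on $\mathcal M$. By mean centering, we may redefine $R$ on the two dimensional space of affine functions so that it sends $1$ to $1$ and $t$ to $w$.

For $a>0$, a linear map $A_S$ is $O^*(\delta^a)$ if, for each $j$ and each $\gamma\in(0,a)$, there are $C$ and $l$ independent of $S$ with

$$\|A_Sg\|_j\le C\delta^\gamma\|g\|_l.$$

It is $O^*(1)$ if this holds with $\gamma=0$. For functions and numbers we use the same notation without the factor $\|g\|_l$. Exponents add under products and compositions.

If $g$ has further smooth arguments, a map acts with those arguments held fixed. By continuity it commutes with differentiation and integration in them, and it keeps its order. Below, $s,t\in[0,1]$. The map $R$ acts on $s$, and $B$ and $B_0$ act on $t$.

For smooth $\Gamma(s,t)$ and $a(s,x)$, define

$$\Lambda(\Gamma)=E[(R\Gamma)(W,T)],\qquad D(\Gamma)=\Lambda(\Gamma)-E\Gamma(T,T),$$

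$$\Phi_ka=V_0^k\,(Ra)(W,X)-\big(R[\mu_k(s)a]\big)(W,X).$$

The function $\Phi_ka$ depends only on $O$. Mean centering gives

$$\Lambda(u(t))=Eu(T),\qquad\Lambda((s-t)u(t))=0. \tag{A.1}$$

Assumptions 3.1 and 3.4(i) give $P_0\Phi_ka=0$. Under $S$, the variables $V,W,X$ are independent given $T$. With $\tilde A(s,t)=E[a(s,X)\mid T=t]$, we therefore have the exact identity

$$(P-P_0)\Phi_ka=E[(V_0^k-V^k)(Ra)(W,X)]+\Lambda\big(\{\tilde\mu_k(t)-\mu_k(s)\}\tilde A\big). \tag{A.2}$$

**Lemma A.1** *Let $g$ be a smooth function of $t$ or of $x$. Given $j,l$ and $\gamma\in(0,1)$, there are $l'$ and $C$ such that $\|g\|_{l'}\le1$ implies the following.*

*(i) $\|g\|_j\le C\|g\|_{L^2}^\gamma$.*

*(ii) If $f$ is bounded below by a fixed positive constant and $|\int guf|\le\eta\|u\|_l$ for all smooth $u$, then $\|g\|_j\le C\eta^\gamma$.*

**Proof of Lemma A.1** Part (i) is the Gagliardo–Nirenberg inequality on each box. For (ii), apply (i) at order $\max(j,l)$ with the exponent $\beta$ defined by $\beta/(2-\beta)=\gamma$. Taking $u=g$ gives $\|g\|_{L^2}^{2-\beta}\le C\eta$. A second use of (i) gives the claim. □

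By scaling, the lemma also applies to the images of an $O^*(1)$ linear map.

**Lemma A.2** *$\delta\to0$ as $\varepsilon\to0$, uniformly over $\mathcal M$.*

**Proof of Lemma A.2** The argument uses identification at infinity, in the spirit of D'Haultfœuille and Maurel (2013). Take $S_i$ with $\varepsilon_i\to0$. The $P_{S_i}$ are tight and $\mathbb H$ contains all smooth functions, so $P_{S_i}\to P_0$ weakly. By the Arzelà–Ascoli theorem, it suffices to show that every uniform limit $\Delta_\infty$ of a subsequence of the $\Delta_i$ is zero.

Assumptions 3.1(ii) and 3.2(i) imply, for nonnegative $\varphi$ and $\chi$,

$$E[\varphi(V)\chi(X)]\ge C^{-1}E\varphi(V)\,E\chi(X),$$

uniformly over $\mathcal M$. Take $\chi$ continuous and $\varphi(v)=\min(e^{\lambda v},N)$. Pass to the limit along the subsequence, and then let $N\to\infty$.

The function $E_0[e^{\lambda V_0}\mid X]$ lies between fixed positive multiples of $E_0e^{\lambda V_0}$. Cancelling this factor gives

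$$E_0[e^{-\lambda\Delta_\infty(X)}\chi(X)]\ge C^{-1}E_0[e^{-\lambda\Delta_\infty(X)}]\,E_0\chi(X)\qquad\text{for all }\lambda>0.$$

If $\Delta_\infty$ is not constant, take $\chi$ supported near a maximizer and let $\lambda\to\infty$ to obtain a contradiction. Hence $\Delta_\infty$ is constant, and the normalization makes it zero. □

**Lemma A.3** *The following are $O^*(\delta)$:*

*(i) the map $\Gamma\mapsto\Lambda(\{\tilde\mu_k(t)-\mu_k(s)\}\Gamma)$, for each $k$;*

*(ii) the map $D$;*

*(iii) the map $G\mapsto EG(Z)-E_0G(Z)$;*

*(iv) the map $G\mapsto E[G(Y_1,X)\mid T=\cdot\,]-E_0[G(Y_1,X)\mid T=\cdot\,]$, and the functions $\Delta$ and $\tilde\mu_k-\mu_k$.*

**Proof of Lemma A.3** (i) Put $a=B\Gamma$ in (A.2), so that $\tilde A=\Gamma$. By (4), the left side is at most $C\varepsilon\|\Gamma\|_l$ in absolute value. By the Cauchy–Schwarz inequality, the first term on the right is at most $C\|\Delta\|_{L^2}\|\Gamma\|_l$.

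(ii) By Assumption 3.4(ii), local inversion and a partition of unity give $F\in C_c^\infty(\mathbb R^p)$ with $F(\mu(s))=s$. Let $F_k(y,z)=\int_0^1\partial_kF(z+\lambda(y-z))\,d\lambda$, so that

$$F(y)-F(z)=\sum_{k=1}^p(y_k-z_k)F_k(y,z). \tag{A.3}$$

Put $\tau(t)=F(\tilde\mu(t))$. Apply (A.3) with $y=\mu(s)$ and $z=\tilde\mu(t)$. Part (i) shows that $\Gamma\mapsto\Lambda(\{s-\tau(t)\}\Gamma)$ is $O^*(\delta)$.

Let $\bar\Gamma(t)=E[(R\Gamma)(W,t)\mid T=t]$. The map $\Gamma\mapsto\bar\Gamma$ is $O^*(1)$, and $\Lambda(u(t)(\Gamma-\bar\Gamma))=0$ for every $u$. Use (A.1), and then this identity with $u(t)=\tau(t)-t$:

$$\Lambda((s-t)\Gamma)=\Lambda\big((s-t)(\Gamma-\bar\Gamma)\big)=\Lambda\big(\{s-\tau(t)\}(\Gamma-\bar\Gamma)\big)=O^*(\delta).$$

Finally, $D(\Gamma)=\Lambda((s-t)\Gamma^\flat)$, where $\Gamma^\flat(s,t)=\int_0^1\partial_1\Gamma(t+\lambda(s-t),t)\,d\lambda$ depends continuously on $\Gamma$.

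(iii) Let $\Gamma_G(s,t)=E[G(Y_1,s,X)\mid T=t]$. Assumption 3.1(i) gives $P(RG)=\Lambda(\Gamma_G)$ and $P_0(RG)=E_0G$. Hence

$$EG-E_0G=(P-P_0)RG-D(\Gamma_G), \tag{A.4}$$

and (ii) applies.

(iv) Let $f$ and $f_0$ be the densities of $T$. Apply (iii) to $u(T)G(Y_1,X)$ and use Lemma A.1(ii). This shows that

$$G\mapsto f\,E[G\mid T=\cdot\,]-f_0\,E_0[G\mid T=\cdot\,]$$

is $O^*(\delta)$. The choice $G=1$ gives $f-f_0=O^*(\delta)$. Since $1/f=O^*(1)$, the first claim follows. Lemma A.1(i) gives $\Delta=O^*(\delta)$. Finally,

$$\tilde\mu_k-\mu_k=E[V^k-V_0^k\mid T]+\big(E[V_0^k\mid T]-E_0[V_0^k\mid T]\big)=O^*(\delta).\qquad\square$$

For a list $\mathbf a=(a_1,\dots,a_N)$ of smooth functions of $(s,x)$, write

$$A_k(s,t)=E_0[a_k(s,X)\mid T=t],\qquad\Phi\mathbf a=\sum_k\Phi_ka_k,$$

$$e_{\mathbf a}(s,x)=\sum_kk\mu_{k-1}(s)a_k(s,x),\qquad Q_{\mathbf a}(s,t)=\sum_k\{\mu_k(s)-\mu_k(t)\}A_k(s,t).$$

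Call $\mathbf a$ *centered* if $A_k(t,t)=0$ for all $k$ and $t$.

**Lemma A.4** *For fixed $N$, as maps on centered lists,*

$$(P-P_0)\Phi\mathbf a=E_0[\Delta(X)e_{\mathbf a}(T,X)]-D(Q_{\mathbf a})+O^*(\delta^2).$$

**Proof of Lemma A.4** By the binomial formula, the first term on the right of (A.2) is $P[kV_0^{k-1}\Delta Ra_k]+O^*(\delta^2)$. This integrand is $O^*(\delta)$, so replacing $P$ by $P_0$ costs $O^*(\delta^2)$. Its $P_0$ integral is $E_0[k\mu_{k-1}(T)\Delta(X)a_k(T,X)]$.

In the second term, replacing $\tilde A_k$ by $A_k$ costs $O^*(\delta^2)$, by Lemma A.3(i) and (iv). Because $A_k$ vanishes on the diagonal, the resulting term equals

$$D\big(\{\tilde\mu_k(t)-\mu_k(t)\}A_k\big)-D\big(\{\mu_k(s)-\mu_k(t)\}A_k\big).$$

The first of these is $O^*(\delta^2)$ by Lemma A.3(ii) and (iv). Sum over $k$. □

The next lemma separates the shift from the measurement error. It involves only $S_0$.

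**Lemma A.5** *There are $N$ and a continuous linear map that assigns to each smooth $r(x)$ with $E_0r(X)=0$ a centered list $\mathbf a$ of length $N$ satisfying*

$$Q_{\mathbf a}=0,\qquad E_0[e_{\mathbf a}(T,X)\mid X]=r(X).$$

**Proof of Lemma A.5** *Step 1: a division identity.* For $k\ge2$, let

$$\kappa_k(s,t)=\mu_k(t)-\mu_k(s)-k\mu_{k-1}(s)\{\mu_1(t)-\mu_1(s)\}.$$

We claim that there are an open interval $J\subset(0,1)$, an integer $N$ and smooth functions $\beta_k$ with

$$(t-s)^2=\sum_{k=2}^N\kappa_k(s,t)\beta_k(s,t)\qquad\text{on }J\times[0,1]. \tag{A.5}$$

The tail bound makes $M_t(\lambda)=\sum_k\mu_k(t)\lambda^k/k!$ converge uniformly in $t$, for each real $\lambda$. By Jensen's inequality and continuity, $M_t(\lambda)\ge e^{\lambda\mu_1(t)}>0$ for every $t$. If all $\kappa_k(s,t)$ vanish, then

$$M_t(\lambda)=M_s(\lambda)\big[1+\lambda\{\mu_1(t)-\mu_1(s)\}\big]\qquad\text{for all real }\lambda.$$

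Positivity forces $\mu_1(t)=\mu_1(s)$. Then all moments agree, and so $t=s$. Thus the $\kappa_k$ have no common zero off the diagonal.

On the diagonal there are two cases. Suppose first that $\partial_t\kappa_k(s_0,s_0)\ne0$ for some $k$ and some $s_0\in(0,1)$. Near $(s_0,s_0)$, the function $\kappa_k$ is then $t-s$ times a nonvanishing smooth function.

Otherwise $\mu_k'=k\mu_{k-1}\mu_1'$ for every $k$. Assumption 3.4(ii) then shows that $\mu_1'$ never vanishes. Also $\mu_2-\mu_1^2$ is constant, so $\kappa_2=\{\mu_1(t)-\mu_1(s)\}^2$. This is $(t-s)^2$ times a nonvanishing smooth function, and we take $s_0=1/2$.

In both cases, each point of $\{s_0\}\times[0,1]$ has a neighborhood on which $(t-s)^2$ is a smooth multiple of some $\kappa_k$. Compactness and a partition of unity give (A.5).

*Step 2: a family of solutions.* Let $b$ be the image under $B_0$ of the identity function, so that $(L^*b)(t)=t$. Given $\chi\in C_c^\infty(J)$ and a smooth $q(x)$, put $u=L^*q$ and

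$$e(s,x)=\chi(s)\big[q(x)-u(s)-u'(s)\{b(x)-s\}\big].$$

By Taylor's formula and (A.5),

$$E_0[e(s,X)\mid T=t]=\sum_{k=2}^N\kappa_k\Gamma_k,\qquad\Gamma_k=\chi(s)\beta_k(s,t)\int_0^1(1-\lambda)u''(s+\lambda(t-s))\,d\lambda.$$

Define

$$a_k=-B_0\big[\{\mu_1(t)-\mu_1(s)\}\Gamma_k\big]\quad(k\ge2),\qquad a_1=e-\sum_{k=2}^Nk\mu_{k-1}(s)a_k.$$

Then $e_{\mathbf a}=e$, and

$$A_k=-\{\mu_1(t)-\mu_1(s)\}\Gamma_k\quad(k\ge2),\qquad A_1=\sum_{k=2}^N\{\mu_k(t)-\mu_k(s)\}\Gamma_k.$$

Hence $\mathbf a$ is centered and $Q_{\mathbf a}=0$. This list depends continuously and linearly on $q$. It solves the problem for the right side

$$\mathcal T_\chi q:=E_0[e(T,X)\mid X]=q\,L\chi-L[\chi(u-su')]-b\,L[\chi u'].$$

By Assumption 3.4(iii), $\mathcal T_\chi$ extends to a bounded operator on $L^2(P_{0,X})$. Its values lie in the subspace $L_0^2$ of functions with mean zero.

Fix a nonzero $\chi_0\ge0$. The function $L\chi_0$ is smooth and bounded below. Thus $\mathcal T_{\chi_0}=(L\chi_0)(I-\mathcal K)$, where $\mathcal K$ is bounded from $H^k$ to $H^{k+1}$ for every $k$. In particular, $\mathcal K$ is compact on $L^2$. The range of $\mathcal T_{\chi_0}$ is therefore closed and has finite codimension.

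*Step 3: the functions $\mathcal T_\chi q$ span a dense subspace of $L_0^2$.* Let $\zeta\in L_0^2$ be orthogonal to all of them. Since $\chi$ is arbitrary,

$$L^*(\zeta q)=c_0\,L^*q+c_1\,(L^*q)'\qquad\text{on }J \tag{$*$}$$

for all smooth $q$. Here $c_0=L^*\zeta$ and $c_1=L^*(\zeta b)-sL^*\zeta$ belong to $H^1$, and so are continuous.

Multiply $(*)$ by $\chi_0f_0$ and integrate by parts. This gives $E_0[\zeta q\,L\chi_0]=E_0[q\,Lv]$, where

$$v=\chi_0c_0-(\chi_0c_1f_0)'/f_0\in L^2.$$

Thus $\zeta=Lv/L\chi_0$, which is bounded. By continuity, $(*)$ now holds almost everywhere on $J$ for every $q\in L^2$.

Suppose that $c_1$ has no zero on some nondegenerate compact interval $J'\subset J$. On $J'$, let $z(s)=\int^s1/c_1$, which is strictly monotone. For a smooth $q$, put

$$y_j=\exp\Big(\int^sc_0/c_1\Big)\,L^*(\zeta^jq),\qquad j\ge0.$$

Equation $(*)$ gives $dy_j/dz=y_{j+1}$, and $|y_j|\le C\|\zeta\|_\infty^j$. Hence $y_0$ is real analytic in $z$. But Assumption 3.3 lets us choose $L^*q$ to be a nonzero bump function supported in the interior of $J'$. This is a contradiction.

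Therefore $c_1=0$ on $J$. Equation $(*)$ and the positivity of the joint density then give $\zeta(x)=c_0(s)$ for almost every $(s,x)$ with $s\in J$. So $\zeta$ is constant, and hence zero.

*Step 4: conclusion.* By Steps 2 and 3, finitely many smooth functions $r_i=\mathcal T_{\chi_i}q_i$ form a basis of a complement of the range of $\mathcal T_{\chi_0}$ in $L_0^2$. Write

$$r=\mathcal T_{\chi_0}q+\sum_i\nu_ir_i,$$

with $q$ orthogonal to the kernel of $\mathcal T_{\chi_0}$. Both $q$ and the $\nu_i$ are bounded linear functions of $r\in L_0^2$. The identity

$$q=\mathcal Kq+\Big(r-\sum_i\nu_ir_i\Big)\Big/L\chi_0$$

gives $\|q\|_{H^k}\le C(k)\|r\|_{H^k}$ by induction on $k$. Take the corresponding linear combination of the lists from Step 2. □

Let $\Psi r=\Phi\mathbf a$, where $\mathbf a$ is the list that Lemma A.5 assigns to $r$ minus its mean. The map $\Psi$ is continuous and does not depend on $S$.

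**Lemma A.6** *(i) $E_0[\Delta(X)r(X)]=(P-P_0)\Psi r+O^*(\delta^2)$, as maps of $r$. (ii) $\delta=O^*(\varepsilon)$.*

**Proof of Lemma A.6** Part (i) follows from Lemmas A.4 and A.5, since $E_0\Delta=0$. It implies $|E_0[\Delta r]|\le C(\varepsilon+\delta^{3/2})\|r\|_l$. For $\gamma\in(2/3,1)$, Lemma A.1(ii) then gives

$$\delta\le C\varepsilon^\gamma+C\delta^{3\gamma/2}.$$

By Lemma A.2, the last term is at most $\delta/2$ when $\varepsilon$ is below a fixed threshold. Above that threshold, the claim holds because $\delta$ is bounded. □

**Proof of Theorem 3.1** Let $\Gamma_0(s,t)=E_0[G(Y_1,s,X)\mid T=t]$. Lemma A.3(ii) and (iv) give $D(\Gamma_G)=D(\Gamma_0)+O^*(\delta^2)$. By Taylor's formula,

$$\Gamma_0(s,t)=\Gamma_0(t,t)+(s-t)\,\partial_1\Gamma_0(t,t)+(s-t)^2\,\Xi(s,t),$$

where $\Xi$ is smooth and depends continuously on $G$. By (A.1), $D$ annihilates the first two terms.

For $k\le p$, put

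$$a_k=B_0\big[(s-t)\,\Xi(s,t)\,F_k(\mu(s),\mu(t))\big].$$

This list is centered, and (A.3) gives $Q_{\mathbf a}=(s-t)^2\Xi$. The function $r_G(X)=E_0[e_{\mathbf a}(T,X)\mid X]$ is smooth and depends continuously on $G$. Lemmas A.4 and A.6(i) yield

$$-D(\Gamma_0)=(P-P_0)(\Phi\mathbf a-\Psi r_G)+O^*(\delta^2).$$

Substitute this into (A.4) and set

$$\psi_G=RG+\Phi\mathbf a-\Psi r_G. \tag{A.6}$$

This function depends only on $G$ and $S_0$. By Lemma A.6(ii), the remainder is $O^*(\varepsilon^2)$. Identification follows because smooth functions determine a distribution. □

**Lemma A.7** *(i) The set $\{(\theta(S),P_S):S\in\mathcal M\}$ is totally bounded. (ii) Under sampling from $S$, $E_S\|P_n-P_S\|_*^2\le C/n$, uniformly over $\mathcal M$.*

**Proof of Lemma A.7** By the Sobolev embedding, evaluation at $o$ is a continuous function of $o$ with values in $\mathbb H^*$, of norm at most $Ce^{2|y_1|}$. Its mean under $S$ is $P_S$. By the uniform tail bound, the $P_S$ are uniformly approximated by the closed convex hull of a compact subset of $\mathbb H^*$. Since $\Theta$ is bounded, (i) follows. Part (ii) is the variance formula for an i.i.d. average in a Hilbert space. □

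**Proof of Theorem 4.1** The definition of $\hat S_n$ and Lemma A.7 give

$$\|P_{\hat S_n}-P_0\|_*\le2\|P_n-P_0\|_*+1/n=O_p(n^{-1/2}).$$

Theorem 3.1 now proves (i).

For $\alpha=\alpha(S)$ and a smooth $u(x)$, restriction (1) gives

$$E_0[u(X)m(X,\alpha)]=(E_0-E)[u(X)\rho(Z,\alpha)].$$

This map of $u$ is $O^*(\varepsilon)$ by Theorem 3.1. Also $m(\cdot,\alpha)=O^*(1)$ by Assumptions 3.2(ii) and 3.4(iii). Lemma A.1(ii) yields

$$m(\cdot,\alpha(S))=O^*(\varepsilon), \tag{A.7}$$

which proves (ii).

For (iii), let $\bar g=g(\cdot,\alpha)-g(\cdot,\alpha_0)$. For a smooth $u(t,x_1)$,

$$E_0[u\,\bar g]=-E_0[(B_0u)(X)\,m(X,\alpha)]. \tag{A.8}$$

Lemma A.1(ii) therefore gives, uniformly over $\mathcal A$,

$$\bar g=O^*(\|m_\alpha\|). \tag{A.9}$$

Combine this with (ii). □

**Proof of Theorem 5.1** *Step 1: differentiability of $\theta$.* Let $\alpha=\alpha(S)$, $G_0=q_0\rho(\cdot,\alpha_0)$ and $G_1=q_0\{\rho(\cdot,\alpha)-\rho(\cdot,\alpha_0)\}$. By (1),

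$$E_0[q_0m(X,\alpha)]=-(E-E_0)G_0-(E-E_0)G_1.$$

The interpolation inequality $\|G_1\|_l\le C\|G_1\|_0^{1/2}\|G_1\|_{2l}^{1/2}$ holds for our weighted norms. To see this, apply its unweighted form on unit cubes in $y_1$. Assumption 5.1(i) and (A.7) then give $G_1=O^*(\varepsilon^{c/2})$. By Theorem 3.1, $(E-E_0)G_1=O^*(\varepsilon^{1+c/2})$.

Apply Theorem 3.1 to $G_0$, and use Assumption 5.1(ii) and (A.7). For some $c'>0$,

$$|\theta(S)-\theta_0+(P_S-P_0)\psi_{G_0}|\le C\|P_S-P_0\|_*^{1+c'}\qquad\text{for all }S\in\mathcal M. \tag{A.10}$$

*Step 2: the quadratic program.* Fix a coordinate of $\theta$. Let $\mathcal F$ be the set of $(\psi,K)\in\mathbb H\times[0,\infty)$ satisfying

$$|\theta(S)-\theta_0-(P_S-P_0)\psi|\le K\omega(\|P_S-P_0\|_*)\qquad\text{for all }S\in\mathcal M.$$

This set is closed and convex, and it is nonempty by (A.10). Let $(\psi_*,K_*)$ be its unique element of minimum norm.

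Consider any sequence of samples with $\|P_n-P_0\|_*\le\lambda_n$. Since $\omega$ is increasing, the triple $(\theta_0+(P_n-P_0)\psi_*,\psi_*,K_*)$ satisfies (5). Hence

$$\|\hat\psi_n\|_{\mathbb H}^2+\hat K_n^2\le\|\psi_*\|_{\mathbb H}^2+K_*^2. \tag{A.11}$$

Constraint (5), at a sieve point within $1/n$ of $S_0$, gives

$$|\tilde\theta_n-\theta_0-(P_n-P_0)\hat\psi_n|\le C/n+C\omega(2\lambda_n+1/n)=o(n^{-1/2}). \tag{A.12}$$

In particular, $\tilde\theta_n\to\theta_0$.

For a fixed $S$, apply (5) at sieve points approaching $S$ and pass to the limit. This shows that every weak limit point of $(\hat\psi_n,\hat K_n)$ lies in $\mathcal F$. By (A.11) and weak lower semicontinuity of the norm, that point is $(\psi_*,K_*)$ and the norms converge. Thus $\hat\psi_n\to\psi_*$ strongly in $\mathbb H$.

*Step 3: the limit distribution.* The sequence of samples in Step 2 was arbitrary. By Lemma A.7, the event $\|P_n-P_0\|_*\le\lambda_n$ has probability tending to one. Hence $\|\hat\psi_n-\psi_*\|_{\mathbb H}=o_p(1)$, and

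$$(P_n-P_0)(\hat\psi_n-\psi_*)=o_p(n^{-1/2}).$$

Part (i) follows from (A.12), (4) and the multivariate central limit theorem.

Under the $S_n$ of part (ii), we still have $\|P_n-P_0\|_*=O_p(n^{-1/2})$, so the same expansion holds. Subtracting the expansion of $\theta(S_n)$ supplied by $\mathcal F$ gives

$$\tilde\theta_n-\theta(S_n)=(P_n-P_{S_n})\psi_*+o_p(n^{-1/2}).$$

The function $\psi_*$ is continuous and has uniformly bounded fourth moments, and $P_{S_n}\to P_0$ weakly. Its variance therefore converges to $\Omega$, and Lyapunov's theorem applies. □

**Proof of Theorem 5.2** By (4), each coordinate satisfies

$$P_n(\hat\psi_n-\psi_*)^2\le C\|\hat\psi_n-\psi_*\|_{\mathbb H}^2\,P_ne^{4|y_1|}=o_p(1).$$

The Cauchy–Schwarz inequality and the law of large numbers complete the proof. □

**Proof of Proposition 6.1** Assumption 5.1(i) follows from (A.9). Put $\eta=\|m_\alpha\|$. For $t\in[1/4,3/4]$,

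$$\bar g(t,1)-\bar g(t-\theta_1,0)=h_0(t-\theta_1)-h_0(t-\theta_{01})+\theta_2-\theta_{02}.$$

Differentiate in $t$. By (A.9) and the curvature condition, $\theta_1-\theta_{01}=O^*(\eta)$. Taylor's formula then gives

$$\bar g(t,1)-\bar g(t-\theta_{01},0)=\Pi(t)(\theta-\theta_0)+O^*(\eta^2),\qquad\Pi(t)=[-h_0'(t-\theta_{01}),\ I].$$

In the partially linear model this holds exactly with $\Pi=I$, and curvature is not needed.

Let $\chi\ge0$ be a nonzero bump function supported in $(1/4,3/4)$. In both models the matrix $\int\chi\,\Pi^\top\Pi$ is nonsingular. Integrate the last display against $(\int\chi\,\Pi^\top\Pi)^{-1}\chi\,\Pi^\top$. The density of $T$ is smooth and positive in each cell, so

$$\theta-\theta_0=E_0[u(T,X_1)\bar g(T,X_1)]+O^*(\eta^2)$$

for a smooth matrix function $u$ that does not depend on $\alpha$. By (A.8), Assumption 5.1 holds with $q_0=-B_0u$ and $c=1/2$. □

**Proof of Proposition 6.2** Restriction (1) and the independence and centering conditions hold by construction, with $d$ equal to the first coordinate of $-L\pi$. The density and tail bounds are immediate.

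Up to multiplication by functions that are smooth on each piece, $L$ and $L^*$ are sums of a finite rank operator with smooth range and a $(j+1)$-fold integration. They therefore gain at least one Sobolev derivative. Integrating a smooth $G$ over $(\nu,\xi)$ gives a smooth function of $(t,x)$, continuously in $G$. Applying $L^*$ or $L$ proves the required continuity of the conditional expectations.

Assumption 3.4(ii) holds with $p=2$, because $\mu_2-\mu_1^2=\varsigma^2$ has a positive derivative.

To construct $B$, let $v(t)=\int_0^2\{1+(x-t)_+^j\}\varphi_2(x)\,dx$. We must solve

$$\int_0^2\{1+(x-t)_+^j\}\,q(x)\varphi_2(x)\,dx=v(t)u(t).$$

On $[0,1]$, set $q\varphi_2=(-1)^{j+1}(vu)^{(j+1)}/j!$. The integral over $[0,1]$ then differs from $vu$ by a polynomial of degree at most $j$, which depends continuously on $u$. The functions $t\mapsto1+(x-t)^j$, for $x\in[1,2]$, span all such polynomials. We can therefore cancel the difference by choosing $q$ on $[1,2]$ linearly from a fixed finite dimensional space of smooth functions.

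To construct $R$, extend $\sigma$ smoothly to $\mathbb R$ so that it is bounded, $\inf\sigma>0$ and $\sup|\sigma'|<1$. There is a continuous linear extension $u\mapsto\tilde u$ from $C^\infty[0,1]$ to smooth functions supported in a fixed compact interval (Seeley, 1964). Let $r_\pm(t)=t\pm\sigma(t)$ and $\varrho=r_-\circ r_+^{-1}$, and define

$$\mathcal U=\sum_{i\ge0}(2\sigma\tilde u)\circ r_+^{-1}\circ\varrho^{\circ i}.$$

Since $\varrho(w)\le w-2\inf\sigma$, only a fixed number of terms contribute on any compact set. Telescoping gives $\mathcal U(t+\sigma(t))-\mathcal U(t-\sigma(t))=2\sigma(t)u(t)$ on $[0,1]$. Thus $Ru=\mathcal U'$ satisfies Assumption 3.4(i).

Finitely many smooth functions and continuous maps are admissible for a sufficiently large sequence $(C_k)$. This proves the first claim.

Finally, $E[U\mid T]=(I-L^*L)\pi$. The operator $L^*L$ is compact and self-adjoint. If it fixes $u$, then $\operatorname{Var}(u(T)\mid X)=0$, so $u$ is constant because the density is positive. By the Fredholm alternative, $(I-L^*L)\pi=r$ is solvable for every $r$ with mean zero. If $r$ is smooth, the identity $\pi=r+L^*L\pi$ shows inductively that $\pi$ is smooth. □
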